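\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ind}[1]{\mathbf{1}\!\set{#1}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1.}}
\let\epsilon\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Regret Bound for\\ Anytime Optimally Confident UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Lattimore's finite-time and asymptotic regret bounds for OCUCB-$n$, a horizon-free algorithm for subgaussian bandits. The algorithm and the range of its parameters are unchanged, and there may be any number of optimal arms. Two deterministic lemmas bound the regret on every sample path, and one moment calculation based on the maximal inequality finishes the proof.
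\end{abstract}

\section{Introduction}

The aim of this note is to simplify the analysis of OCUCB-$n$ by \citet{Lat16}, who listed a cleaner proof among his open questions. Background on bandits can be found in the book by \citet{LS20}.

There are $K \geq 2$ arms with means $\mu_1 \geq \dots \geq \mu_K$ and gaps $\Delta_i = \mu_1 - \mu_i$. As in the original analysis, each arm yields an i.i.d.\ sequence of rewards with $1$-subgaussian noise, and the sequences of different arms are independent. Write $\hat\mu_{i,s}$ for the average of the first $s$ rewards of arm $i$. The arm played in round $t$ is $I_t$, and $T_i(t)$ counts the plays of arm $i$ in the first $t$ rounds. The regret is $R(n) = \sum_i \Delta_i \E[T_i(n)]$.

OCUCB-$n$ has parameters $\eta > 1$ and $\rho \in [0,1]$. After playing each arm once, it plays in round $t > K$ any arm that maximises
\[
\gamma_i(t) = \hat\mu_{i,T_i(t-1)} + \sqrt{\frac{2\eta \log B_i(t-1)}{T_i(t-1)}}\,,
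\qquad
B_i(t-1) = \max\set{e,\ \log t,\ \frac{t \log t}{H_t(T_i(t-1))}}\,,
\]
where $H_t$ is the non-decreasing function on $(0,\infty)$ given by
\begin{equation}\label{eq:H}
H_t(s) = \sum_{j=1}^K \min\set{s,\ T_j(t-1)^\rho s^{1-\rho}}
= s \sum_{j=1}^K \min\set{1,\ \frac{T_j(t-1)}{s}}^{\rho}.
\end{equation}

\begin{theorem}[\citealp{Lat16}]\label{thm:main}
For each $\eta > 1$ there is a constant $C_\eta$, depending only on $\eta$, such that for all $\rho \in [1/2,1]$ and $n \geq 1$,
\[
R(n) \leq C_\eta \sum_{i : \Delta_i > 0} \left(\Delta_i + \frac{\log b_i}{\Delta_i}\right),
\qquad
b_i = \max\set{\frac{n \Delta_i^2 \log n}{k_{i,\rho}},\ \log n,\ e}\,,
\]
where $k_{i,\rho} = \sum_{j=1}^K \min\{1, \Delta_i^{2\rho}/\Delta_j^{2\rho}\}$. Moreover, for all $\rho \in [0,1]$,
\[
\limsup_{n\to\infty} \frac{R(n)}{\log n} \leq \sum_{i : \Delta_i > 0} \frac{2\eta}{\Delta_i}\,.
\]
\end{theorem}

The entry $e$ in $b_i$ appears in the original proof but not in the original statement. For $n \geq 3$ the two forms are equivalent, since deleting it changes $\log b_i$ by a factor of at most $1/\log\log 3$. For $n \leq 2$ it is needed to keep the bound positive.

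The only earlier proof of Theorem~\ref{thm:main} that I know is the original one. The related bounds for OCUCB \citep{Lat15} and Ada-UCB \citep{Lat18} concern other indices, which use the horizon, and the latter assumes Gaussian noise.

Several ideas below are borrowed. The comparison of indices in Step~1 is a quantitative form of Lemma~7 of \citet{Lat16}. The function $G$ in Step~2 is modelled on his Lemma~5, and his Lemma~10b already uses a second arm to keep independence from the first. Geometric blocks of sample sizes are standard \citep{AB09}. Summing the shortfall of the best arm's index follows the analysis of MOSS by \citet{GHMS22}. Step~3 is a self-bounding argument of the kind used by \citet{WL18} and \citet{ZS21}.

\runin{Intuition for the proof}
The difficulty is a circularity. The index of the best arm depends on the other arms' counts, and these depend on the best arm's rewards. The original proof breaks the circle by first bounding the counts independently of those rewards. This takes a random set of permanently optimistic arms, estimates for its size and its best member, and repeated use of a boundary-crossing lemma.

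Here the circle is left in place. On every sample path, the total shortfall of the index of arm $j$ below its mean is at most $W_j \sum_i \sqrt{T_i(n)}$, with a suitable truncation of the sum. The factor $W_j$ has bounded mean and depends only on the rewards of arm $j$. Shortfall controls regret, and by Cauchy--Schwarz the square root of the regret controls the truncated sum. The resulting inequality can be solved before any expectation is taken. The random set is also unnecessary for obtaining $k_{i,\rho}$, which comes from one use of Jensen's inequality.

\section{Concentration}

Throughout, $O_\eta(1)$ stands for a quantity bounded in terms of $\eta$ alone. We need the usual maximal inequality \citep[Theorem~9.2]{LS20}.

\begin{lemma}\label{lem:max}
For each arm $j$, each choice of sign, and all real $N \geq 1$ and $\epsilon > 0$,
\[
\P{\exists s \leq N : \pm s(\hat\mu_{j,s} - \mu_j) \geq \epsilon} \leq \exp\left(-\frac{\epsilon^2}{2N}\right).
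\]
\end{lemma}

Let $r = \eta^{1/3} > 1$. For $q = 0,1,2,\ldots$ put
\[
Y_{j,q} = \max_{r^q \leq s < r^{q+1}} \sqrt{s}\,|\hat\mu_{j,s} - \mu_j|\,,
\qquad
Z_{j,q} = \exp\left(\frac{Y_{j,q}^2}{2\eta}\right),
\qquad
\ell_q = \log\max\set{K, r^q}\,,
\]
with $Y_{j,q} = 0$ if the block contains no integer. The noise of arm $j$ enters the finite-time proof through two numbers:
\[
V_j = \max_{s \leq n} \sqrt{s}\,|\hat\mu_{j,s} - \mu_j|\,,
\qquad
W_j = \sqrt{r} \sum_{q=0}^\infty \frac{Y_{j,q}^2 Z_{j,q}}{\ell_q}\, \ind{Z_{j,q} \geq \max\set{e, \ell_q}}\,.
\]
The pairs $(V_j, W_j)$ are independent across arms. The next lemma is a direct consequence of Lemma~\ref{lem:max}, and the calculation is in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
For each arm $j$ and each $1 \leq m < K$:
\begin{enumerate}
\item[(a)] $\E[V_j^2] = O_\eta(1) \cdot \log\max\set{e, \log n}$.
\item[(b)] $\E[W_j] = O_\eta(1)$ and $\E[m \min_{i \leq m} W_i] = O_\eta(1)$.
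\end{enumerate}
\end{lemma}

\section{Proof of Theorem \ref{thm:main}}

Let $m$ be the number of optimal arms. We may assume $m < K$, and we write $\delta = \Delta_{m+1}$ for the smallest positive gap. The first three steps are deterministic.

\subsection*{Step 1: Bounding the indices from above}

For a suboptimal arm $i$ let $w_{ij} = \min\set{1, \Delta_i/\Delta_j}^{2\rho}$. Since $w_{i1} = w_{ii} = 1$, we have $\sum_{j \geq 2} w_{ij} = k_{i,\rho} - 1 \geq k_{i,\rho}/2$. Define
\begin{equation}\label{eq:tau}
\bar V_i = \frac{\sum_{j \geq 2} w_{ij} V_j}{\sum_{j \geq 2} w_{ij}}\,,
\qquad
\tau_i = \ceil{\frac{4}{\Delta_i^2} \left(2V_i + 2\bar V_i + \sqrt{2\eta \log(8 b_i)}\right)^2}.
\end{equation}
Note that $\tau_i \geq \max\{1, \Delta_i^{-2}\}$ and that $\tau_i$ does not involve the rewards of arm $1$.

\begin{lemma}\label{lem:upper}
If $t \leq n$, $I_t = i$ and $T_i(t-1) \geq \tau_i$, then $\gamma_i(t) \leq \mu_i + \Delta_i/2$.
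\end{lemma}

\begin{proof}
Arm $i$ has been played before, so $t > K$. Abbreviate $T_j = T_j(t-1)$, write $x_+ = \max\set{x,0}$, and let
\[
\beta = \sqrt{2\eta \log B_i(t-1)} \geq 1\,,
\qquad
u_j = \frac{(\beta - V_j)_+}{\beta + V_i} \in [0,1]\,.
\]
We claim that every arm $j$ satisfies
\begin{equation}\label{eq:counts}
\Delta_i \sqrt{T_j} \geq u_j \min\set{1, \Delta_i/\Delta_j}\,.
\end{equation}
If $T_j > T_i$, this holds because $T_i \geq \Delta_i^{-2}$. Otherwise $B_j(t-1) \geq B_i(t-1)$, and hence
\[
\mu_j + \frac{\beta - V_j}{\sqrt{T_j}} \leq \gamma_j(t) \leq \gamma_i(t) \leq \mu_i + (\beta + V_i)\Delta_i\,.
\]
Thus $(\beta - V_j)/\sqrt{T_j} \leq \Delta_j + (\beta + V_i - 1)\Delta_i \leq (\beta + V_i)\max\set{\Delta_i, \Delta_j}$, which gives \eqref{eq:counts}.

By \eqref{eq:H}, \eqref{eq:counts}, the bound $u_j^{2\rho} \geq u_j^2$ and Jensen's inequality for $v \mapsto (\beta - v)_+^2$,
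\[
\Delta_i^2 H_t(T_i)
\geq \Delta_i^2 H_t(\Delta_i^{-2})
= \sum_{j=1}^K \min\set{1, \Delta_i^2 T_j}^\rho
\geq \sum_{j \geq 2} w_{ij} u_j^2
\geq \frac{k_{i,\rho}}{2} \left(\frac{(\beta - \bar V_i)_+}{\beta + V_i}\right)^2.
\]
If $\beta \geq V_i + 2\bar V_i$, the right-hand side is at least $k_{i,\rho}/8$, and so $B_i(t-1) \leq 8b_i$. In every case, therefore, $\beta \leq V_i + 2\bar V_i + \sqrt{2\eta\log(8b_i)}$. The choice of $\tau_i$ now gives $\gamma_i(t) \leq \mu_i + (\beta + V_i)/\sqrt{\tau_i} \leq \mu_i + \Delta_i/2$.
\end{proof}

\subsection*{Step 2: Bounding the indices from below}

Let $D_j(t) = \mu_j - \gamma_j(t)$ be the shortfall of arm $j$. For $x > 0$ define
\begin{equation}\label{eq:G}
G(x) = \sum_{i=1}^K \min\set{\frac{1}{x},\ \sqrt{T_i(n)}} \quad \text{if } \rho \geq \tfrac12\,,
\qquad
G(x) = \frac{K}{x} \quad \text{if } \rho < \tfrac12\,.
\end{equation}
The second case is used only for the asymptotic bound.

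\begin{lemma}\label{lem:lower}
For each arm $j$ and each $x > 0$,
$\displaystyle \sum_{t=K+1}^n D_j(t)\, \ind{D_j(t) \geq x} \leq W_j\, G(x)$.
\end{lemma}

\begin{proof}
Fix $q$ and write $Y = Y_{j,q}$ and $Z = Z_{j,q}$. Consider a round $K < t \leq n$ in which $D_j(t) \geq x$ and $s = T_j(t-1)$ lies in $[r^q, r^{q+1})$. Then
\begin{equation}\label{eq:short}
0 < x \leq D_j(t) \leq \frac{Y - \sqrt{2\eta \log B_j(t-1)}}{\sqrt{s}}\,,
\end{equation}
so $Y \geq 1$, $\sqrt{s} \leq Y/x$ and $B_j(t-1) \leq Z$. Since $t \geq \max\set{K, s}$, we have $\log t \geq \ell_q$. The definition of $B_j(t-1)$ therefore gives
\[
Z \geq \max\set{e, \ell_q}
\qquad \text{and} \qquad
t \leq Z H_t(s)/\ell_q\,.
\]
If $\rho \geq 1/2$, lowering the exponent in \eqref{eq:H} to $1/2$ shows that
\begin{equation}\label{eq:rho}
H_t(s) \leq \sqrt{s} \sum_{i=1}^K \min\set{\sqrt{s},\ \sqrt{T_i(n)}} \leq \sqrt{s}\, Y G(x)\,.
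\end{equation}
If $\rho < 1/2$, the same final bound follows from $H_t(s) \leq Ks$.

Every round under consideration thus has $t \leq r^{(q+1)/2}\, Y Z\, G(x)/\ell_q$, so there are at most that many of them. By \eqref{eq:short}, each contributes at most $Y r^{-q/2}$ to the sum. Together they contribute at most $\sqrt{r}\, Y^2 Z\, G(x)/\ell_q$, and there are none unless $Z \geq \max\set{e, \ell_q}$. Summing over $q$ proves the lemma.
\end{proof}

\subsection*{Step 3: Decomposing the regret}

Let $\rho \geq 1/2$. For suboptimal $i$ let $N_i = (T_i(n) - \tau_i)_+$, and put
\[
G = G(\delta/2)\,, \qquad
W_* = \min_{j \leq m} W_j\,, \qquad
U = \sum_{i > m} \Delta_i \tau_i\,, \qquad
A = \sum_{i > m} \frac{1}{\Delta_i} \leq U\,.
\]
There are exactly $N_i$ rounds $t \leq n$ with $I_t = i$ and $T_i(t-1) \geq \tau_i$. In each of them Lemma~\ref{lem:upper} shows that all indices are at most $\mu_i + \Delta_i/2$. Equivalently,
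\[
D_j(t) \geq \Delta_i/2 - \Delta_j \qquad \text{for every arm } j\,.
\]
For $j \leq m$ the right-hand side is $\Delta_i/2 \geq \delta/2$. For $j = m+1$ and $i$ in $F = \set{i : \Delta_i \geq 4\delta}$, it is at least $\Delta_i/4 \geq \delta/2$. Different arms $i$ occupy different rounds, so Lemma~\ref{lem:lower} with $x = \delta/2$ gives
\begin{equation}\label{eq:excess}
\sum_{i > m} \Delta_i N_i \leq 2 W_* G
\qquad \text{and} \qquad
\sum_{i \in F} \Delta_i N_i \leq 4 W_{m+1} G\,.
\end{equation}

The second inequality bounds $G$ in terms of itself. In the sum \eqref{eq:G}, an optimal arm contributes at most $2/\delta \leq 2A$. A suboptimal arm $i \notin F$ contributes at most $2/\delta \leq 8/\Delta_i \leq 8\Delta_i\tau_i$. An arm $i \in F$ contributes at most $\sqrt{\tau_i} + \sqrt{N_i} \leq \Delta_i \tau_i + \sqrt{N_i}$, and by Cauchy--Schwarz and \eqref{eq:excess},
\[
\sum_{i \in F} \sqrt{N_i}
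\leq \sqrt{A \sum_{i \in F} \Delta_i N_i}
\leq \sqrt{4 A W_{m+1} G}
\leq 2 A W_{m+1} + \frac{G}{2}\,.
\]
Hence $G \leq 2mA + 8U + 2AW_{m+1} + G/2$. As $G$ is finite, $G \leq 4mA + 16U + 4AW_{m+1}$. Inserting this into the first inequality of \eqref{eq:excess} and using $W_* \leq W_1$ yields
\begin{equation}\label{eq:path}
\sum_{i > m} \Delta_i T_i(n)
\leq U + 2W_* G
\leq U + 32\, W_1 U + 8A \left(m W_* + W_1 W_{m+1}\right).
\end{equation}

\subsection*{Step 4: Taking expectations}

The variable $W_1$ is independent of $(U, W_{m+1})$. So \eqref{eq:path}, Lemma~\ref{lem:moments}b and $A \leq U$ give $R(n) = O_\eta(1) \cdot \E[U]$. By convexity $\E[\bar V_i^2] \leq \max_j \E[V_j^2]$, which is $O_\eta(1) \cdot \log b_i$ by Lemma~\ref{lem:moments}a. Therefore
\[
\E[\tau_i]
\leq 1 + \frac{12}{\Delta_i^2} \left(4\E[V_i^2] + 4\E[\bar V_i^2] + 2\eta\log(8b_i)\right)
= 1 + O_\eta(1) \cdot \frac{\log b_i}{\Delta_i^2}\,.
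\]
Multiplying by $\Delta_i$ and summing over $i > m$ proves the finite-time bound.

\runin{The asymptotic bound}
Let $\rho \in [0,1]$ and $n \geq 3$, so that $B_i(t-1) \leq n\log n$ for $K < t \leq n$. Fix a suboptimal arm $i$ and $0 < \epsilon < \Delta_i/2$, and set
\[
s_0 = \ceil{\frac{2\eta \log(n \log n)}{(\Delta_i - 2\epsilon)^2}}.
\]
Suppose that $t \leq n$, $I_t = i$ and $s = T_i(t-1) \geq s_0$. Then either $\hat\mu_{i,s} \geq \mu_i + \epsilon$ or $\gamma_1(t) \leq \gamma_i(t) \leq \mu_1 - \epsilon$. Each value of $s$ occurs in at most one such round, so by Lemma~\ref{lem:max} the expected number of rounds of the first kind is at most $\sum_{s \geq 1} e^{-s\epsilon^2/2} \leq 2/\epsilon^2$. By Lemma~\ref{lem:lower} there are at most $W_1 G(\epsilon)/\epsilon \leq K W_1/\epsilon^2$ rounds of the second kind. Thus
\[
\E[T_i(n)] \leq s_0 + \frac{2 + K\,\E[W_1]}{\epsilon^2}\,.
\]
Divide by $\log n$, let $n \to \infty$, and then let $\epsilon \to 0$. This gives $\limsup_n \E[T_i(n)]/\log n \leq 2\eta/\Delta_i^2$ and completes the proof of Theorem~\ref{thm:main}. \qed

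\section{Discussion}

Most of the saving comes from Lemma~\ref{lem:lower}, which holds for the actual counts however they depend on the rewards. Three further points deserve comment.

\runin{The second arm}
Step~3 could be run with $W_1$ in place of $W_{m+1}$, but \eqref{eq:path} would then contain $W_1^2$. For Gaussian noise and $\eta \leq 2$ this has infinite mean. Using the best suboptimal arm turns the square into a product of independent variables, which is what allows every $\eta > 1$.

\runin{The confidence level}
The assumption $\rho \geq 1/2$ enters only through \eqref{eq:rho}. The two logarithms in $B_j(t-1)$ produce the two occurrences of $\ell_q$ in $W_j$, and together they make the series for $\E[W_j]$ converge. The argument therefore does not address the question of \citet{Lat16} about whether smaller confidence terms give minimax optimality.

\runin{Constants}
With a unique optimal arm, the proof gives a constant $C_\eta$ that is polynomial in $1/(\eta - 1)$ as $\eta \to 1$. With arbitrarily many optimal arms, the bound on $\E[mW_*]$ still depends only on $\eta$, as the theorem requires, but it is not polynomial. \citet{Lat16} remarks, outside the theorem, that his constants are polynomial. His argument passes through the reciprocal of a probability $p(\eta)$ for which only positivity is shown, and I do not claim that refinement in general.

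\begin{thebibliography}{9}

\bibitem[Audibert and Bubeck(2009)]{AB09}
J.-Y. Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits.
In \emph{Conference on Learning Theory}, 2009.

\bibitem[Garivier et~al.(2022)]{GHMS22}
A.~Garivier, H.~Hadiji, P.~M\'enard and G.~Stoltz.
KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:1805.05071.

\bibitem[Lattimore(2015)]{Lat15}
T.~Lattimore.
Optimally confident UCB: Improved regret for finite-armed bandits.
arXiv:1507.07880, 2015.

\bibitem[Lattimore(2016)]{Lat16}
T.~Lattimore.
Regret analysis of the anytime optimally confident UCB algorithm.
arXiv:1603.08661, 2016.

\bibitem[Lattimore(2018)]{Lat18}
T.~Lattimore.
Refining the confidence level for optimistic bandit strategies.
\emph{Journal of Machine Learning Research}, 19(20):1--32, 2018.

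\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem[Wei and Luo(2018)]{WL18}
C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits.
In \emph{Conference on Learning Theory}, 2018.

\bibitem[Zimmert and Seldin(2021)]{ZS21}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits.
\emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1807.07623.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:moments}}\label{app:moments}

Lemma~\ref{lem:max} with $N = r^{q+1}$ and $\epsilon = y r^{q/2}$ gives $\P{Y_{j,q} \geq y} \leq 2\exp(-y^2/(2r))$ for all $y > 0$. Since $Z_{j,q}^r = \exp(Y_{j,q}^2/(2r^2))$ and $r^2 > r$, integrating this tail shows that
\[
\E\left[(1 + Y_{j,q}^2)\, Z_{j,q}^r\right] \leq c \qquad \text{for all } j \text{ and } q\,,
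\]
where $c < \infty$ depends only on $\eta$.

For part (a), note that $\exp(V_j^2/(2\eta)) \leq \sum_{0 \leq q \leq \log_r n} Z_{j,q}$ and $\E[Z_{j,q}] \leq c$. Jensen's inequality gives $\E[V_j^2] \leq 2\eta \log(c\,(1 + \log_r n))$.

For part (b), apply $z\,\ind{z \geq 1} \leq z^r$ to $z = Z_{j,q}/\ell_q$ to obtain
\[
\E[W_j] \leq \theta_K := c\sqrt{r} \sum_{q=0}^\infty \max\set{\log K,\ q \log r}^{-r}.
\]
The series converges because $r > 1$, and by dominated convergence $\theta_K$ decreases to $0$ as $K \to \infty$. In particular $\E[W_j] \leq \theta_2 = O_\eta(1)$.

Finally, every non-zero term of $W_i$ is at least $1$, so $\min_{i \leq m} W_i \leq \prod_{i \leq m} W_i$. Independence and $K \geq m+1$ give $\E[m \min_{i \leq m} W_i] \leq m\, \theta_{m+1}^m$. The sequence $(m\, \theta_{m+1}^m)_{m \geq 1}$ depends only on $\eta$ and tends to zero, so it is $O_\eta(1)$. \qed

\section{Table of Notation}

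\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
$H_t(s)$ & denominator in the confidence level, see \eqref{eq:H} \\
$k_{i,\rho}$, $b_i$ & see Theorem~\ref{thm:main} \\
$m$, $\delta$ & number of optimal arms and smallest positive gap \\
$V_j$, $W_j$ & functions of the noise of arm $j$, see Section~2 \\
$\tau_i$, $N_i$ & threshold \eqref{eq:tau} and number of plays of arm $i$ beyond it \\
$D_j(t)$ & shortfall $\mu_j - \gamma_j(t)$ \\
$G(x)$ & truncated sum of square roots of the counts, see \eqref{eq:G} \\
$U$, $A$, $W_*$ & $\sum_{i>m} \Delta_i \tau_i$, \ $\sum_{i>m} 1/\Delta_i$ \ and \ $\min_{j \leq m} W_j$
\end{tabular}

\end{document}
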